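# Integrated Conditional Estimation-Optimization in Polynomial Time: An Approximation Scheme and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated conditional estimation-optimization (ICEO) searches a possibly misspecified class of conditional distributions for the one whose decisions have the least regret, OPT. The search is nonconvex, and its optimality guarantees presuppose a global solution. We study when its benefit can be obtained efficiently. For smooth, strongly convex costs whose Hessians share a modulus of continuity, we give a polynomial-time algorithm with expected regret at most $(1+\delta)\,\mathrm{OPT}+O(n^{-1/2})$ after $n$ observations. This holds for every fixed $\delta>0$, every condition number and every data distribution. It covers linear, kernel and softmax classes and allows the uncertain parameter to have arbitrary support. Without a common modulus of continuity, the problem has a computational phase transition at condition number $3+2\sqrt2$, assuming that learning parity with noise is hard. Below this value we determine the best polynomial-time regret ratio exactly. Above it, no efficient learner finds near-optimal decisions even when $\mathrm{OPT}=0$.

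## 1. Introduction

In contextual stochastic optimization, a decision maker sees features $x$, chooses a decision $w$, and pays a cost $c(w,\xi)$ that depends on a random parameter $\xi$. For nonlinear costs the conditional mean of $\xi$ is generally not enough, so one models its conditional distribution. The estimate-then-optimize (ETO) approach fits this model by a statistical criterion. Qi, Grigas and Shen (2021) proposed fitting it by the cost of the decisions it induces, and called the method ICEO.

The case for ICEO rests on misspecification. When a parametric model is correct, ETO is asymptotically at least as good (Elmachtoub et al. 2023). When it is incorrect, the class may still contain a wrong distribution that prescribes the right decisions, and ICEO is designed to find it.

Finding it is a nonconvex problem. The consistency and excess-risk results of Qi et al. concern a global minimizer. Their solution methods, local search on a smoothed objective and a semidefinite hierarchy, are not guaranteed to reach one in polynomial time. This leaves open whether an efficient algorithm can secure the advantage of ICEO, even when some hypothesis gives perfect decisions.

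We ask for regret at most $\alpha\,\mathrm{OPT}+\epsilon$ in time polynomial in $1/\epsilon$ and the problem size. A finite ratio $\alpha$ means that errors in the model count only through their effect on decisions. Our results are the following.

1. Every ratio $1+\delta$ is attainable when the Hessians of the costs share a modulus of continuity (Theorem 1). Nothing is assumed about the data distribution. The uncertain parameter need not have finite support, a restriction whose removal Qi et al. pose as an open direction.
2. We construct a polynomial approximation of the optimal solution mapping with small *relative* error (Proposition 2). Its degree depends on neither the dimension nor the target accuracy $\epsilon$.
3. If only the condition number $\kappa$ is bounded, the best attainable ratio is an explicit function $\Lambda(\kappa)$, finite exactly when $\kappa<3+2\sqrt2$ (Theorem 2). The lower bound holds for all efficient learners under a standard cryptographic assumption, and unconditionally for statistical query learners.
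4. Constraints may be enforced through a barrier regularizer. With general active constraints, no finite ratio is attainable under the same assumption, even at $\kappa=1$ (Proposition 1).

Section 2 describes the setting and Section 3 states the guarantees. Section 4 presents the algorithm. Appendices A and B prove the upper and lower bounds.

### 1.1. Relevant Literature

One stream of work trains predictive models through an optimization problem (Donti et al. 2017). For linear objectives, Elmachtoub and Grigas (2022) give a convex surrogate whose consistency requires a correct model. Huang and Gupta (2024) and Bennouna et al. (2024) give nonconvex surrogates that target the best misspecified model. Bucarey et al. (2024) prove NP-hardness of exact training, which does not exclude learners that return other policies. For nonlinear objectives, You et al. (2026) reduce the number of ICEO scenarios using optimality conditions and train by local search. We know of no earlier polynomial-time method with a bounded regret ratio for general smooth, strongly convex costs.

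A second stream learns nonconvex classes through polynomial approximation and kernels (Shalev-Shwartz et al. 2011). For non-analytic functions, this typically takes time superpolynomial in $1/\epsilon$. Daniely (2015) obtains ratio $1+\delta$ for halfspaces under the uniform distribution. Kakade et al. (2011) learn generalized linear models efficiently when the conditional mean is correctly specified.

Several of our tools are borrowed. The algorithm combines the potential argument of defensive forecasting (Vovk et al. 2005), the expected fixed points of Zhang et al. (2024), and freshly sampled kernel features (Dai et al. 2014). Its lowest-degree version replaces the inverse Hessian by a scalar, as Jacobian-free backpropagation and one-step differentiation do (Fung et al. 2022, Bolte et al. 2023). Error ratios derived from a contraction also appear in temporal-difference learning (Tsitsiklis and Van Roy 1997). Lemma 1 extends a matrix inequality of Wielandt type (Bauer and Householder 1960) by the method of Taylor et al. (2017).

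The lower bound follows Kearns and Valiant (1994) in using decryption as a function that is hard to learn. It also uses the key-dependent encryption argument of Applebaum et al. (2009). Degwekar et al. (2019) combine codes and cryptography in a related way for robust classification.

## 2. Contextual Stochastic Optimization and the ICEO Benchmark

Let $(x,\xi)$ have an unknown distribution on a product $\mathcal X\times\Xi$ of standard Borel spaces, and let $f^*(x)$ be the conditional law of $\xi$. We observe $n$ independent samples. Decisions lie in a closed convex set $S\subseteq\mathbb R^d$, and $|\cdot|$ is the Euclidean norm. For a distribution $q$ on $\Xi$, put
$$F_q(w)=\int c(w,\xi)\,q(d\xi),\qquad w(q)=\arg\min_{w\in S}F_q(w).$$
Any decision regularizer is counted as part of $c$, a variant that Qi et al. also allow.

A hypothesis $f\in\mathcal H$ maps contexts to distributions on $\Xi$. For a possibly randomized policy $\pi$, define
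$$\mathrm{Reg}(\pi)=\mathbb E\big[c(\pi(x),\xi)-c(w(f^*(x)),\xi)\big],\qquad \mathrm{OPT}=\inf_{f\in\mathcal H}\mathrm{Reg}(w\circ f).$$
Thus OPT is the regret of ICEO with unlimited data and computation. We never assume $f^*\in\mathcal H$.

### 2.1. Costs and Hypothesis Classes

**Assumption 1.** Write $W=\{w\in S:|w|\le2\}$.

- **A. (Conditioning.)** Each $c(\cdot,\xi)$ is $1$-strongly convex on $\mathbb R^d$ with $\kappa$-Lipschitz gradient. Moreover, $c(0,\xi)=0$ and $|\nabla c(0,\xi)|\le1$.
- **B. (Inactive constraints.)** If $c(w,\xi)\le0$ for some $\xi$, then $w\in S$.
- **C. (Continuous curvature.)** Each $c(\cdot,\xi)$ is $C^2$, and $\|\nabla^2c(w,\xi)-\nabla^2c(w',\xi)\|\le\omega(|w-w'|)$ on $W$. Here $\omega$ is concave and nondecreasing, with $\omega(0+)=0$.

The constants $0$ and $1$ in part A are normalizations. A $\mu$-strongly convex cost with $|\nabla c(0,\xi)|\le G$ can be replaced by $(\mu/G^2)[c(Gw/\mu,\xi)-c(0,\xi)]$, which rescales all regrets equally.

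Parts A and B have three consequences that we use throughout:

- The point $w(q)$ is the unconstrained minimizer of $F_q$, lies in $W$, and has norm at most $1$.
- Every cost is positive outside $W$ and is at least $-1/2$ everywhere.
- On $W$, $|\nabla c|\le b:=3\kappa$.

Fix a distribution $Q$ on $\Xi$ that we can sample. Fix also a kernel $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$, where $\varphi$ maps into the unit ball of a separable Hilbert space $\mathcal K$.

**Definition 1.** The class $\mathcal H$ has *size at most $D$ at tolerance $\iota$* if, for each $f\in\mathcal H$, there are measurable $a_\xi\in\mathcal K$ and $\lambda(x)\in[1-\iota,1]$ with
$$\langle a_\xi,\varphi(x)\rangle\,Q(d\xi)=\lambda(x)\,f(x)(d\xi)\quad\text{for all }x,\qquad \int\|a_\xi\|^2\,Q(d\xi)\le D^2.$$

### 2.2. Motivating Examples

**Example 1 (Linear classes).** Suppose there are $K$ scenarios, $|x|\le1$ and $f(x)=Bx$. Uniform $Q$ and $\varphi(x)=x$ give $D=\sqrt K\sup\|B\|_F$ at tolerance $0$. The class $\mathcal H_{\rm lin}$ of all linear maps between the probability simplices $\Delta_p$ and $\Delta_K$ has $D\le\sqrt{Kp}$.

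**Example 2 (Softmax classes).** Let $f(x)(d\xi)\propto e^{\langle\theta_\xi,\varphi_0(x)\rangle}Q(d\xi)$, with $\|\theta_\xi\|\le R$ and $\|\varphi_0(x)\|\le1$. Take $k(x,x')=e^{\langle\varphi_0(x),\varphi_0(x')\rangle-1}$. By its power series, $e^{\langle\theta,\varphi_0\rangle}$ has kernel norm at most $e^{(1+\|\theta\|^2)/2}$. Put
$$Z=\int e^{\langle\theta_\xi,\varphi_0\rangle-R}\,dQ\in[e^{-2R},1],\qquad a_\xi=e^{\langle\theta_\xi,\varphi_0\rangle-R}\sum_{j=0}^{m-1}(1-Z)^j.$$
Then $\lambda=1-(1-Z)^m\ge1-\iota$ for $m=\lceil e^{2R}\log(1/\iota)\rceil$. Each $a_\xi$ is a signed mixture, of total mass at most $2^m$, of exponentials with $\|\theta\|\le mR$. Hence $D\le2^me^{(1+m^2R^2)/2}$, whatever the number of features or scenarios.

**Example 3 (Constraints through a barrier).** Consider the constraints $\langle p_l,w\rangle\le1$ for finitely many $l$. Start from convex costs with uniformly bounded, equicontinuous Hessians and gradients of norm at most $G$ at the origin. Add the regularizer
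$$\tfrac\rho2|w|^2+\rho\sum_l\beta(\langle p_l,w\rangle),\qquad \beta(y)=-\log(1-y)-y.$$
Define $y_0\in(0,1)$ by $\beta(y_0)=G^2/(2\rho^2)$, and continue $\beta$ beyond $y_0$ by its quadratic Taylor polynomial. Any decision that does as well as $0$ in some scenario lies in $S=\{w:\langle p_l,w\rangle\le y_0\ \forall l\}$, where the continuation changes nothing. So Assumption 1 holds after normalization, with $\kappa$ and $\omega$ depending on the barrier. This covers barrier-regularized versions of the portfolio and quadratic flow problems of Qi et al. Their newsvendor cost must first be smoothed.

**Example 4 (Two standard methods have no finite ratio).** Let $c=\frac12w^2-\xi w$ on $\Xi=\{-1,0,1\}$, with true law $(\frac12,0,\frac12)$. Let $\mathcal H$ be the segment from $(0,1,0)$ to $(\frac14,0,\frac34)$. The first endpoint has zero regret. Cross-entropy selects the second, which has regret $1/8$.

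Local search on the ICEO objective also fails. Take three scenarios with costs
$$w_1^2-w_1w_2+w_2^2,\qquad \tfrac12w_1^2+w_1w_2+w_2^2,\qquad \tfrac32(w_1-1)^2+\tfrac12w_2^2.$$
Suppose the first always occurs and $\mathcal H=\{(0,\theta,1-\theta):0\le\theta\le1\}$. At $\theta=0$ the regret is $1$ and its derivative is $1/3$, so this is a strict local minimum. At $\theta=1$ the regret is zero.

## 3. Performance Guarantees

### 3.1. An Approximation Scheme

Algorithm 1, given in Section 4, has an integer parameter $s$, the number of scenarios in each subproblem it solves. For $s\ge1$, define
$$e_s=2\omega(3\kappa/\sqrt s)+\kappa/\sqrt s.$$
This tends to zero as $s$ grows.

**Theorem 1 (Approximation Scheme).** *Suppose Assumption 1 holds and $\delta\in(0,1]$. Choose $s\ge1$ and $\iota\ge0$ so that $e_s$ and $(s+1)\iota$ are at most $\sqrt{\delta/(8\kappa)}$. Let $\mathcal H$ have size at most $D$ at tolerance $\iota$. Then, for every data distribution, the policy $\hat\pi$ returned by Algorithm 1 satisfies*
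$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le(1+\delta)\,\mathrm{OPT}+\frac{26\kappa^2D^{s+1}}{\sqrt n}.$$
*Training and evaluation take $n^4\,\mathrm{poly}(s,d)$ operations.*

The parameter $s$ depends only on $\delta$, $\kappa$ and $\omega$. For $M$-Lipschitz Hessians, $s=\lceil8\kappa^3(1+6M)^2/\delta\rceil$ suffices. Dimensions enter the regret bound only through $D$, and in Example 2 they do not enter at all. For a fixed class at tolerance $0$, taking $s=\lceil\sqrt{\log n}\rceil$ gives regret $(1+o(1))\,\mathrm{OPT}+n^{-1/2+o(1)}$ without knowledge of $\omega$.

The constant $D^{s+1}$ can be very large, so the theorem establishes tractability and makes no claim of practical speed. The returned policy is feasible, but need not have the form $w\circ f$ with $f\in\mathcal H$.

**Remark 1.** The rate $n^{-1/2}$ is optimal. Take $\xi=\pm1$, $c=\frac12w^2-\xi w$, and $m=\lceil\sqrt n\rceil$ equally likely orthonormal contexts with conditional means $\pm\frac12m^{-1/2}$. These models have size at most $2$ for the kernel $(1+\langle x,x'\rangle)/2$, and $\mathrm{OPT}=0$. Flipping one sign changes the law of the sample by $O(1)$ in relative entropy. Assouad's lemma therefore gives worst-case regret $\Omega(1/m)$.

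### 3.2. A Sharp Threshold Without Continuous Curvature

We now drop Assumption 1.C. The lower bounds already hold for finitely many scenarios and the class $\mathcal H_{\rm lin}$.

**Definition 2.** A ratio $\alpha$ is *attainable* for a family of problems if some learner guarantees $\mathbb E\,\mathrm{Reg}(\hat\pi)\le\alpha\,\mathrm{OPT}+\epsilon$ against $\mathcal H_{\rm lin}$, for every problem in the family, every distribution and every $\epsilon>0$. Training and evaluation must take time $\mathrm{poly}(d,K,p,1/\epsilon)$. The form of $\hat\pi$ is unrestricted.

**Assumption 2 (Learning Parity with Noise; Blum et al. 1993).** Let $\sigma\in\mathbb F_2^r$ be uniform. Consider independent samples $(\mathbf a,\langle\mathbf a,\sigma\rangle+\text{noise})$, with $\mathbf a$ uniform and Bernoulli$(1/4)$ noise. No randomized polynomial-time algorithm distinguishes them from uniform samples with advantage $1/\mathrm{poly}(r)$.

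Define
$$t=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \gamma=\frac{1-\kappa t^2}{1+\kappa t^2},\qquad \kappa^*=3+2\sqrt2.$$
Then $\gamma>0$ exactly when $\kappa<\kappa^*$. Set $\Lambda(\kappa)=\gamma^{-2}$ in that range and $\Lambda(\kappa)=\infty$ otherwise. For instance, $\Lambda(2)\approx1.27$ and $\Lambda(4)=6.76$.

**Theorem 2 (Sharp Threshold).** *Fix $\kappa>1$ and consider the problems satisfying Assumptions 1.A and 1.B.*

*(i) If $\kappa<\kappa^*$, then $\Lambda(\kappa)$ is attainable. For any class of size at most $D$ at tolerance $0$, Algorithm 1 with $s=0$ satisfies*
$$\mathbb E\,\mathrm{Reg}(\hat\pi)\le\Lambda(\kappa)\,\mathrm{OPT}+19\kappa^2D\sqrt{\Lambda(\kappa)/n}.$$

*(ii) Under Assumption 2, no ratio $\alpha<\Lambda(\kappa)$ is attainable. If $\kappa>\kappa^*$, this remains true under the promise that $\mathrm{OPT}=0$.*

*(iii) Part (ii) holds without Assumption 2 for learners that see the data only through polynomially many expectations of $[-1,1]$-valued functions, each known to inverse-polynomial accuracy.*

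Part (iii) refers to the statistical query model of Kearns (1998). The hard instances have $S=\mathbb R^d$ and known $C^2$ costs that can be evaluated in polynomial time. They lack only a modulus $\omega$ common to all instances.

For convex $L$-smooth costs with regularizer $\frac\rho2|w|^2$, the condition $\kappa<\kappa^*$ reads $\rho>\frac{\sqrt2-1}2L$. The theorem thus identifies a critical level of decision regularization.

The threshold has a geometric explanation. A gradient $\nabla F_q(w)$ can deviate from the displacement $w-w(q)$ by an angle $\vartheta$ with $\sin\vartheta=(\kappa-1)/(\kappa+1)$. If the true and modeled objectives have the same minimizer, their gradients are within angle $2\vartheta$ of each other. They must be positively correlated when $2\vartheta<\pi/2$, which is the condition $\kappa<\kappa^*$. Beyond it they can be orthogonal, and encryption can then hide the sign of the true gradient.

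Assumption 1.B cannot simply be dropped either.

**Proposition 1 (Active Constraints).** *Consider linear costs with a quadratic regularizer, on compact convex sets with polynomial-time separation oracles. These have $\kappa=1$ and $\omega=0$. Under Assumption 2, no finite ratio is attainable.*

## 4. Computational Methods

### 4.1. Approximating the Optimal Solution Mapping in Relative Error

Qi et al. approximate $w(q)$ by its Bernstein polynomial, which is the expected solution of a problem with $s$ scenarios drawn from $q$. Their error bound is absolute, of order $s^{-1/2}$. It requires a degree that grows polynomially with $1/\epsilon$, while the cost of learning with polynomials is exponential in the degree.

We approximate the displacement $w-w(q)$ from a current decision $w$. This displacement equals an inverse averaged Hessian applied to $\nabla F_q(w)$. The gradient is already linear in $q$, so only the matrix needs approximating, and only to constant accuracy.

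For $s\ge1$ and $\zeta=(\zeta_0,\dots,\zeta_s)\in\Xi^{s+1}$, let $w_\zeta$ minimize $\sum_{l=1}^sc(\cdot,\zeta_l)$. Define
$$H_\zeta(w)=\frac1s\sum_{l=1}^s\nabla^2c\Big(w_\zeta+\frac ls(w-w_\zeta),\,\zeta_l\Big),\qquad v_\zeta(w)=H_\zeta(w)^{-1}\nabla c(w,\zeta_0).$$
For $s=0$, put $v_\zeta(w)=\frac2{\kappa+1}\nabla c(w,\zeta_0)$ and $e_0=\frac{\kappa-1}{\kappa+1}$. In both cases $|v_\zeta|\le b$ on $W$, and
$$V(w,q)=\int v_\zeta(w)\,q^{\otimes(s+1)}(d\zeta)$$
is a homogeneous polynomial of degree $s+1$ in $q$.

**Proposition 2 (Relative Error).** *Suppose Assumptions 1.A and 1.B hold, and also 1.C if $s\ge1$. For every distribution $q$ and every $w\in W$,*
$$|V(w,q)-(w-w(q))|\le e_s\,|w-w(q)|.$$

### 4.2. The Learning Algorithm

Each hypothesis $f$ suggests moving a decision $w$ in the direction $-V(w,f(x))$. The algorithm finds a policy for which no such suggestion helps much to first order. It can treat all $f$ at once because the suggestions are linear in a tensor power of $f$.

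**Algorithm 1.** Put $\eta=1/(n^2b^3)$.

*Decision rule.* The input is a context $x$ and a list of triples $(x_l,w_l,g_l)$. Draw $J$ uniformly from $\{0,\dots,n^2-1\}$ and set $u_0=0$. For $j=0,\dots,J-1$, draw a fresh $\zeta\sim Q^{\otimes(s+1)}$ and compute
$$\hat h_j=\sum_l k(x,x_l)^{s+1}\,\langle v_\zeta(w_l),g_l\rangle\,v_\zeta(u_j).$$
Set $u_{j+1}=u_j-\eta\hat h_j$ if this point lies in $W$, and $u_{j+1}=0$ otherwise. Return $u_J$.

*Training.* Start with an empty list. For $i=1,\dots,n$, apply the rule at $x_i$ to obtain $w_i$. Append $(x_i,w_i,g_i)$, where $g_i=\nabla c(w_i,\xi_i)$.

*Output.* Draw $I$ uniformly from $\{1,\dots,n\}$. The policy $\hat\pi$ is the decision rule with the first $I-1$ triples.

**Proposition 3 (No Improving Hypothesis).** *Under the assumptions of Proposition 2, let $f$, $\lambda$ and $D$ be as in Definition 1. For a fresh context $x$ and $w=\hat\pi(x)$,*
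$$\mathbb E\Big[\lambda(x)^{s+1}\big\langle\nabla F_{f^*(x)}(w),\,V(w,f(x))\big\rangle\Big]\le\frac{13\kappa^2D^{s+1}}{\sqrt n}.$$

Training uses $O(n^4)$ evaluations of $v_\zeta$ and at most $n^3$ solutions of $s$-scenario problems. Our operation counts treat as primitives these solutions, evaluations of $k$ and of derivatives of $c$, draws from $Q$, and membership tests for $S$. Rounding errors in $v_\zeta$, $g_i$ and the iterates enter the proofs additively, so inverse-polynomial precision suffices for them.

## 5. Conclusion

For strongly convex costs with continuous curvature and inactive constraints, the regret of the best misspecified model can be matched within any fixed factor above one in polynomial time. This requires neither finite support nor distributional assumptions. When only the condition number is controlled, the best factor is $\Lambda(\kappa)$, and efficient learning breaks down at $3+2\sqrt2$.

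Three questions remain open. Our hard instances have growing decision dimension, and we do not know whether the threshold persists for fixed $d$. We have not optimized the degree $s$. Finally, we do not know whether the ratio $1+\delta$ can be attained by a learner that returns a member of $\mathcal H$.

## Appendix A. Lemmas and Proofs for the Upper Bounds

### A.1. Proofs for Section 4

**Proof of Proposition 2.** Put $u=w-w(q)$, so $|u|\le3$. For $s=0$, the map $w\mapsto w-\frac2{\kappa+1}\nabla F_q(w)$ is the standard $e_0$-contraction with fixed point $w(q)$. This gives the claim.

Let $s\ge1$ and $\zeta\sim q^{\otimes(s+1)}$. The matrix $H_\zeta=H_\zeta(w)$ satisfies $H_\zeta\succeq I$ and is independent of $\zeta_0$. Therefore
$$|V(w,q)-u|=\big|\mathbb E\,H_\zeta^{-1}(\nabla F_q(w)-H_\zeta u)\big|\le\mathbb E|\nabla F_q(w)-H_\zeta u|.$$
Let $\tilde H=\frac1s\sum_{l=1}^s\nabla^2c(w(q)+\frac lsu,\zeta_l)$. We bound three differences.

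First, strong convexity gives $|w_\zeta-w(q)|\le|\frac1s\sum_{l=1}^s\nabla c(w(q),\zeta_l)|$. The summands are independent, centered and bounded by $b$, so the expectation is at most $b/\sqrt s$. By Assumption 1.C and Jensen's inequality,
$$\mathbb E\|H_\zeta-\tilde H\|\le\omega(b/\sqrt s).$$

Second, $\tilde Hu$ is an average of $s$ independent vectors of norm at most $\kappa|u|$. Hence
$$\mathbb E|\tilde Hu-\mathbb E\tilde Hu|\le\kappa|u|/\sqrt s.$$

Third, $\mathbb E\tilde Hu$ is a Riemann sum for $\nabla F_q(w)=\int_0^1\nabla^2F_q(w(q)+\theta u)u\,d\theta$. Its error is at most $\omega(3/s)|u|\le\omega(b/\sqrt s)|u|$.

The three contributions add up to at most $e_s|u|$. ∎

**Proof of Proposition 3.** Fix a list and a context $x$. Let $h(x,u)$ be the mean of $\hat h_j$ over $\zeta$ when $u_j=u$, and note that $|\hat h_j|\le nb^3$.

Costs are positive outside $W$, so resetting to $0$ lowers every cost. Smoothness then gives, for every $\xi$,
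$$c(u_{j+1},\xi)\le c(u_j,\xi)-\eta\langle\nabla c(u_j,\xi),\hat h_j\rangle+\tfrac\kappa2\eta^2n^2b^6.$$
Continue the trajectory for $n^2$ steps, sum and take expectations. Since $c(u_0,\xi)=0$ and $c\ge-\frac12$,
$$\mathbb E\langle\nabla c(u_J,\xi),h(x,u_J)\rangle\le\frac1{2\eta n^2}+\frac{\kappa\eta n^2b^6}2=\frac{(1+\kappa)b^3}2\le\frac{b^4}3.\tag{1}$$

In the Hilbert space $L^2(Q^{\otimes(s+1)};\mathcal K^{\otimes(s+1)})$, define
$$\Psi_i(\zeta)=\langle v_\zeta(w_i),g_i\rangle\,\varphi(x_i)^{\otimes(s+1)},\qquad \Sigma_i=\Psi_1+\dots+\Psi_i.$$
Then $\|\Psi_i\|\le b^2$. Also $\langle\Sigma_{i-1},\Psi_i\rangle=\langle g_i,h(x_i,w_i)\rangle$, where $h$ uses the first $i-1$ triples. Apply (1) conditionally on those triples and on $(x_i,\xi_i)$. This gives
$$\mathbb E\|\Sigma_i\|^2\le\mathbb E\|\Sigma_{i-1}\|^2+\tfrac23b^4+b^4,$$
and hence $\mathbb E\|\Sigma_n\|\le b^2\sqrt{2n}$.

Let $A_f(\zeta)=a_{\zeta_0}\otimes\dots\otimes a_{\zeta_s}$. By Definition 1, $\|A_f\|\le D^{s+1}$ and
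$$\langle A_f,\Psi_i\rangle=\lambda(x_i)^{s+1}\langle g_i,V(w_i,f(x_i))\rangle.$$
The decision $w_i$ is independent of $\xi_i$ given $x_i$, so $\mathbb E[g_i\mid x_i,w_i]=\nabla F_{f^*(x_i)}(w_i)$. Moreover, $(x,\hat\pi(x))$ has the same law as $(x_I,w_I)$. The expectation in the proposition therefore equals $\frac1n\mathbb E\langle A_f,\Sigma_n\rangle$. This is at most $9\sqrt2\,\kappa^2D^{s+1}/\sqrt n$. ∎

### A.2. Proof of Theorem 1

Fix $f\in\mathcal H$, a context $x$ and $w\in W$. Write
$$F=F_{f^*(x)}-\min F_{f^*(x)},\quad g=\nabla F(w),\quad u=w-w(f(x)),\quad \tilde V=\lambda(x)^{s+1}V(w,f(x)).$$
By Proposition 2,
$$|\tilde V-u|\le\big(e_s+(s+1)\iota\big)|u|\le\sqrt{\delta/(2\kappa)}\,|u|.$$
Use strong convexity, then Young's inequality, then $|g|^2\le2\kappa F(w)$:
$$F(w)-F(w(f(x)))\le\langle g,u\rangle-\tfrac12|u|^2\le\langle g,\tilde V\rangle+\frac\delta{4\kappa}|g|^2\le\langle g,\tilde V\rangle+\frac\delta2F(w).$$
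Set $w=\hat\pi(x)$ and take expectations. Proposition 3 yields
$$(1-\delta/2)\,\mathbb E\,\mathrm{Reg}(\hat\pi)\le\mathrm{Reg}(w\circ f)+13\kappa^2D^{s+1}/\sqrt n.$$
Take the infimum over $f$ and use $(1-\delta/2)^{-1}\le1+\delta\le2$. ∎

### A.3. Proof of Theorem 2(i)

The exact ratio requires a sharper inequality than the one just used.

**Lemma 1.** *Let $1<\kappa<\kappa^*$. Let $F$ be $1$-strongly convex with $\kappa$-Lipschitz gradient and $\min F=0$. For any $w_0,w_1$, put $g=\nabla F(w_0)$ and $u=w_0-w_1$. Then*
$$\gamma^2F(w_0)\le F(w_1)+\gamma\,\frac{1+t^2}{1-t^2}\big(\langle g,u\rangle-e_0|g||u|\big).$$

**Proof.** Translate the minimizer to $0$ and write $\nabla F(w_i)=w_i+\sqrt{\kappa-1}\,y_i$. A convex function $h$ with $L$-Lipschitz gradient satisfies
$$h(w')\ge h(w)+\langle\nabla h(w),w'-w\rangle+\tfrac1{2L}|\nabla h(w')-\nabla h(w)|^2$$
(Nesterov 2004, Theorem 2.1.5). Applying this to $F-\frac12|\cdot|^2$ with $L=\kappa-1$ gives
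$$\begin{aligned}
2F(w_0)&\ge|w_0|^2+|y_0|^2,\\
2F(w_1)&\ge|w_1|^2+|y_1|^2,\\
2F(w_1)-2F(w_0)+2\langle g,u\rangle&\ge|w_0-w_1|^2+|y_0-y_1|^2.
\end{aligned}$$
Add these with weights $\gamma(1-\gamma)$, $1-\gamma$ and $\gamma$. With $E=2F(w_1)-2\gamma^2F(w_0)+2\gamma\langle g,u\rangle$, the result is
$$E\ge|w_1-\gamma w_0|^2+|y_1-\gamma y_0|^2+2\gamma(1-\gamma)(|w_0|^2+|y_0|^2).$$

Discard the second term and put $z=\sqrt{\kappa-1}\,w_0-y_0$. Then
$$\kappa w_0=g+\sqrt{\kappa-1}\,z,\qquad \kappa(|w_0|^2+|y_0|^2)=|g|^2+|z|^2.$$
Let $\nu=2t/(1+\kappa t^2)$, so that $1-\gamma=\kappa t\nu$ and $2\gamma t=(1-\kappa t^2)\nu$. Substituting gives
$$E\ge\big|u-t\nu g-t\nu\sqrt{\kappa-1}\,z\big|^2+(1-\kappa t^2)\nu^2(|g|^2+|z|^2).$$
Minimize the right side over $z$, and then use $|u|^2+\nu^2|g|^2\ge2\nu|g||u|$:
$$E\ge\frac{1-\kappa t^2}{1-t^2}\Big(|u-t\nu g|^2+(1-t^2)\nu^2|g|^2\Big)\ge\frac{4\gamma t}{1-t^2}\big(|g||u|-t\langle g,u\rangle\big).$$
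Rearranging, with $e_0=2t/(1+t^2)$, proves the lemma. ∎

Now use the notation of Appendix A.2 with $s=0$ and $\lambda=1$. Proposition 2 gives $\langle g,u\rangle-e_0|g||u|\le\langle g,\tilde V\rangle$. Also $\frac{1+t^2}{1-t^2}=\frac{\kappa+1}{2\sqrt\kappa}\le\sqrt2$. Lemma 1 and Proposition 3 therefore give
$$\gamma^2\,\mathbb E\,\mathrm{Reg}(\hat\pi)\le\mathrm{OPT}+13\sqrt2\,\gamma\kappa^2D/\sqrt n.$$
Dividing by $\gamma^2$ proves the bound. Attainability follows from Example 1. ∎

## Appendix B. Lemmas and Proofs for the Lower Bounds

We first find an extremal pair of quadratics in the plane. We then place copies of them in exponentially many nearly orthogonal planes, one for each pair of a key and a ciphertext. Constants may depend on $\kappa$ and $\alpha$, but not on the key length $r$, which is taken large.

### B.1. The Planar Instance

Let $\mathbf i=(1,0)$ and $\mathbf j=(0,1)$. For positive definite $2\times2$ matrices $A$ and $C$, let $\gamma_{A,C}$ be the cosine of the angle between $\mathbf i$ and $C^{-1}\mathbf i$ in the inner product defined by $A$.

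**Lemma 2.** *If $\alpha<\Lambda(\kappa)$, there are rational $A,C$ with spectra in $(1,\kappa)$ such that $\alpha\gamma_{A,C}^2<1$. If $\kappa>\kappa^*$, one can arrange $\gamma_{A,C}=0$.*

**Proof.** First allow the spectra $\{1,\kappa\}$. The matrix $\mathrm{diag}(1,\kappa)$ turns $(\sqrt\kappa,1)$ through an angle $\vartheta$ with $\tan(\vartheta/2)=t$. After a rotation, we obtain $C$ such that $C^{-1}\mathbf i$ makes angle $\vartheta$ with $\mathbf i$.

Let $A$ have eigenvalue $1$ along the bisector of these two vectors and $\kappa$ across it. In the eigenbasis of $A$, the vectors are positive multiples of $(1,t)$ and $(1,-t)$. Thus $\gamma_{A,C}=\gamma$. For $\kappa\le\kappa^*$, a small rational perturbation proves the claim.

If $\kappa>\kappa^*$, the perturbed matrices have $\mathbf i^\top AC^{-1}\mathbf i<0$. This quantity is linear in $A$ and is positive when $A$ is a positive multiple of the identity. A rational convex combination of $A$ with such a multiple, chosen with spectrum in $(1,\kappa)$, makes it zero. ∎

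Fix such $A$ and $C$. Put $y^*=A^{-1}\mathbf j$ and $\Delta=\frac12|y^*|_A^2$. Let $\bar y=\theta C^{-1}\mathbf i$ be the $A$-orthogonal projection of $y^*$ on the line through $C^{-1}\mathbf i$. Since $y^*$ is $A$-orthogonal to $\mathbf i$,
$$\tfrac12|\bar y-y^*|_A^2=\gamma_{A,C}^2\,\Delta.\tag{2}$$

### B.2. Codes and Smooth Costs

A key is $\sigma\in\mathbb F_2^r$. A bit $o$ is encrypted as $\chi=(M,\mathbf b)$, where $M\in\mathbb F_2^{r\times r}$ is uniform and
$$\mathbf b=M\sigma+\mathbf e+o\mathbf 1.$$
The entries of $\mathbf e$ are independent Bernoulli$(1/4)$. Decryption returns the majority bit of $\mathbf b+M\sigma$. By Hoeffding's inequality, it fails with probability at most $\exp(-r/8)$.

We encode $(\sigma,\chi)$ by the standard concatenation of Reed–Solomon and Hadamard codes. Let $m=r^2+2r$, and let $\mathbb F$ be the smallest field of characteristic two with at least $rm$ elements. Regard the $m$ bits of $(\sigma,\chi)$ as the coefficients of a polynomial $P$ over $\mathbb F$. With $N=|\mathbb F|^2$, define for $j=(j_1,j_2)\in\mathbb F^2$
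$$\ell_j(\sigma,\chi)=\mathrm{Tr}\big(j_2P(j_1)\big),\qquad z_j(\sigma,\chi)=N^{-1/2}(-1)^{\ell_j(\sigma,\chi)}.$$
Each $\ell_j$ is linear over $\mathbb F_2$, and each codeword $z$ is a unit vector. The inner product of two distinct codewords is the fraction of points at which their polynomials agree, so it lies in $[0,1/r]$.

**Lemma 3.** *Fix $R\ge1$. Given $v$ with $|v|\le R$, all pairs $(\sigma,\chi)$ with $|\langle z(\sigma,\chi),v\rangle|\ge1/(2R)$ can be listed in polynomial time.*

**Proof.** We use the following result of Guruswami and Sudan (1999). Given $n_0$ distinct points of $\mathbb F^2$, one can list in polynomial time all polynomials of degree at most $m$ that pass through more than $\sqrt{mn_0}$ of them.

Put $\hat v(j_1,a)=|\mathbb F|^{-1/2}\sum_{j_2}v_{j_1j_2}(-1)^{\mathrm{Tr}(j_2a)}$. Then $|\hat v|=|v|$ and
$$\langle z,v\rangle=|\mathbb F|^{-1/2}\sum_{j_1}\hat v(j_1,P(j_1)).$$
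Call a point heavy if $|\hat v(j_1,a)|\ge|\mathbb F|^{-1/2}/(4R)$. There are at most $16R^4|\mathbb F|$ heavy points, and the other points contribute at most $1/(4R)$ to the displayed expression. By Cauchy–Schwarz, each polynomial sought passes through at least $|\mathbb F|/(16R^4)$ heavy points. The cited result applies once $r>4096R^{12}$. ∎

For $z=z(\sigma,\chi)$, let $\beta_z=(-1)^{o}$, where $o$ is the decryption of $\chi$ under $\sigma$. Define an isometry $U_z:\mathbb R^2\to\mathbb R^N\times\mathbb R^N$ by
$$U_zy=(y_1z,\ y_2\beta_zz).$$
For $z\ne z'$ we have $\|U_z^\top U_{z'}\|\le1/r$. Bounding the block Gram matrix gives, for any set $Z$ of codewords,
$$\Big\|\sum_{z\in Z}U_zU_z^\top\Big\|\le1+|Z|/r.\tag{3}$$

**Lemma 4.** *There is a $C^2$ function $\Omega_A$ on $\mathbb R^{2N}$ with $I\preceq\nabla^2\Omega_A\preceq\kappa I$ such that*
$$\Omega_A(U_zy)=\tfrac12y^\top Ay,\qquad\nabla\Omega_A(U_zy)=U_zAy$$
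*for every codeword $z$ and every $y\in\{0,y^*,\bar y\}$. Its value, gradient and Hessian are computable in polynomial time. The same holds with $C$ in place of $A$.*

**Proof.** Choose a rational $\bar\kappa$ near $(\kappa+1)/2$ and a small $\varepsilon>0$ such that, with $a=\|A-\bar\kappa I\|$,
$$(1+7\varepsilon)^3a<\min\{\bar\kappa-1,\ \kappa-\bar\kappa\}.$$
Take a $C^2$, rational, piecewise polynomial cutoff $\psi:[0,\infty)\to[0,1]$ with the following properties:

- It equals $1$ near the nonzero values among $|y^*|^2$ and $|\bar y|^2$.
- Its support lies in $(R^{-2},R^2)$ for some integer $R$.
- It satisfies $|\varrho\psi'(\varrho)|\le\varepsilon$ and $|\varrho^2\psi''(\varrho)|\le\varepsilon$.

To construct it, rise from $0$ to $1$ in $O(1/\varepsilon)$ equal smooth steps on successive dyadic intervals, and descend in the same way.

Suppose that $h(0)=0$, $\nabla h(0)=0$ and $\|\nabla^2h\|\le a'$ on a ball about the origin. The Hessian of $\psi(|w|^2)h(w)$ is
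$$\psi\nabla^2h+2\psi'(w\nabla h^\top+\nabla h\,w^\top)+h\,(2\psi'I+4\psi''ww^\top).\tag{4}$$
Since $|\nabla h|\le a'|w|$ and $|h|\le a'|w|^2/2$, its norm on that ball is at most $(1+7\varepsilon)a'$.

Define
$$h_0(y)=\tfrac12\psi(|y|^2)\,y^\top(A-\bar\kappa I)y,\qquad h_1(w)=\sum_zh_0(U_z^\top w),\qquad\Omega_A(w)=\tfrac{\bar\kappa}2|w|^2+\psi(|w|^2)h_1(w).$$
The last term matters only for $|w|\le R$. Call $z$ active at such a $w$ if $|U_z^\top w|\ge1/R$. Inactive terms of $h_1$ vanish near $w$.

If $2R^4$ codewords were active, (3) would give $2R^2\le(1+2R^4/r)R^2$, which is false for large $r$. Hence, by (3) and (4),
$$\|\nabla^2h_1\|\le(1+2R^4/r)(1+7\varepsilon)a\le(1+7\varepsilon)^2a$$
on the ball of radius $R$. A second use of (4) proves the Hessian bounds for $\Omega_A$.

At $w=U_zy$ with $y\in\{y^*,\bar y\}$ nonzero, only $z$ is active and both cutoffs equal $1$ nearby. This gives the stated value and gradient. The case $y=0$ is immediate.

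Finally, an active codeword has inner product at least $1/(2R)$ in absolute value with one half of $w$. Lemma 3 lists these codewords with their pairs $(\sigma,\chi)$, from which $\beta_z$ is computed. ∎

### B.3. Proof of Theorem 2(ii) and (iii)

*The problem.* Let $S=\mathbb R^{2N}$ and write $w=(w',w'')$. There are $K=4N$ scenarios, indexed by a type in $\{1,2\}$, a coordinate $j$ and a sign $\varsigma$. Their costs are
$$c(w,(1,j,\varsigma))=\Omega_C(w)-\theta\sqrt N\varsigma w'_j,\qquad c(w,(2,j,\varsigma))=\Omega_A(w)-\sqrt N\varsigma w''_j.$$
They do not depend on any particular key. Their gradients at $0$ are $O(\sqrt N)$, so the normalization in Assumption 1.A changes $\epsilon$ only by a polynomial factor. We work in the unnormalized units.

*The distribution $\mathcal D_\sigma$.* Let $\chi$ encrypt a uniform bit under $\sigma$, and put $z=z(\sigma,\chi)$. The context $x\in\Delta_{2N}$ has coordinates indexed by $\mathbb F^2\times\mathbb F_2$. It puts mass $1/N$ on each $(j,\ell_j(0,\chi))$, and so it determines $\chi$. The observed scenario is $(2,j,\beta_z\sqrt Nz_j)$, with $j$ uniform. Therefore
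$$F_{f^*(x)}(w)=\Omega_A(w)-\langle U_z\mathbf j,w\rangle.$$
By Lemma 4, its minimizer is $U_zy^*$ and its minimum is $-\Delta$.

*A good hypothesis.* Let $B_\sigma$ send coordinate $(j,o)$ to the scenario $(1,j,(-1)^{o+\ell_j(\sigma,0)})$. This defines a member of $\mathcal H_{\rm lin}$. Linearity of $\ell_j$ gives
$$F_{B_\sigma x}(w)=\Omega_C(w)-\theta\langle U_z\mathbf i,w\rangle,$$
whose minimizer is $U_z\bar y$. By Lemma 4 and (2), $\mathrm{OPT}\le\gamma_{A,C}^2\Delta$. In particular, $\mathrm{OPT}=0$ if $\kappa>\kappa^*$.

Suppose $\alpha$ is attainable, and put $\epsilon=(1-\alpha\gamma_{A,C}^2)\Delta/2>0$. Under every $\mathcal D_\sigma$, the learned policy then has expected cost at most
$$-\Delta+\alpha\gamma_{A,C}^2\Delta+\epsilon=-\epsilon.$$
Replace its decisions of norm above $2\sqrt N$ by $0$. This increases no cost of type 2 and bounds all such costs by $4\kappa N$ in absolute value.

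Let $\mathcal D_0$ be the distribution of type-2 observations in which $\chi$, $j$ and $\varsigma$ are independent and uniform. Under $\mathcal D_0$ the conditional expected cost is $\Omega_A\ge0$, so every policy has nonnegative expected cost.

*The reduction.* Arrange $r$ samples from the problem in Assumption 2 as $(M',\mathbf b')$. Draw $j$ and a bit $o'$ uniformly, and write $\ell_j(\sigma,0)=\langle\mathbf a_j,\sigma\rangle$, where $\mathbf a_j$ is known. Form an observation from
$$\chi=(M,\mathbf b)=(M'+\mathbf 1\mathbf a_j^\top,\ \mathbf b'+o'\mathbf 1),\qquad\varsigma=(-1)^{o'+\ell_j(0,\chi)}.$$
If the input is uniform, this observation has law $\mathcal D_0$.

If instead $\mathbf b'=M'\sigma+\mathbf e$, then $\mathbf b=M\sigma+\mathbf e+o\mathbf 1$ with $o=o'+\ell_j(\sigma,0)$. Here $M$, $o$, $j$ and $\mathbf e$ are independent, the first three are uniform, and $\varsigma=(-1)^{o+\ell_j(\sigma,\chi)}$. Thus $\varsigma=\beta_z\sqrt Nz_j$ unless decryption fails. The law of the observation is within $\exp(-r/8)$ of $\mathcal D_\sigma$ in total variation.

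Train on such observations and compute the cost $c$ of the truncated policy on one more. Accept with probability $\frac12-\frac c{8\kappa N}$. This polynomial-time test has advantage at least $\epsilon/(8\kappa N)-\mathrm{poly}(r)\exp(-r/8)$, contradicting Assumption 2. This proves (ii).

*Statistical queries.* Repeat the construction with $\chi=(M,\mathbf b)$ uniform and $\beta_z=(-1)^{\langle\sigma,\mathbf b\rangle}$. The density of $\mathcal D_\sigma$ relative to $\mathcal D_0$ is then $1+\Gamma_\sigma$, where
$$\Gamma_\sigma=\varsigma\,(-1)^{\langle\sigma,\mathbf b\rangle+\ell_j(\sigma,\chi)}.$$
These functions are orthonormal under $\mathcal D_0$. By Bessel's inequality, the mean of a $[-1,1]$-valued query differs from its $\mathcal D_0$-mean by more than $2^{-r/4}$ for at most $2^{r/2}$ keys.

Fix the learner's random bits and answer its queries by their $\mathcal D_0$-means. Count the cost of its truncated policy, divided by $4\kappa N$, as one more query. For all but a $\mathrm{poly}(r)2^{-r/2}$ fraction of keys, every answer is valid and the expected cost is at least $-4\kappa N2^{-r/4}$. For the remaining keys, answer validly; the expected cost is still at least $-\Delta$. The average over keys and random bits is at least $-o(1)$, which contradicts the bound $-\epsilon$. ∎

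### B.4. Proof of Proposition 1

Use the instance of Theorem 2(ii) with $\kappa=6$, so that $\bar y=y^*$. Put $Y=3|y^*|^2+1$ and
$$S=\{(w,v_1,v_2):\ \Omega_C(w)\le v_1\le Y,\ \ \Omega_A(w)\le v_2\le Y\}.$$
This set is compact and convex, contains $0$, and has a polynomial-time separation oracle by Lemma 4. In the costs, replace $\Omega_C(w)$ by $v_1$ and $\Omega_A(w)$ by $v_2$, and add $\frac\rho2|(w,v_1,v_2)|^2$. On $S$ the regularizer lies in $[0,\rho E]$, where $E=Y+Y^2$. Under $\mathcal D_\sigma$, the optimal expected cost therefore lies in $[-\Delta,-\Delta+\rho E]$.

Let $(\tilde w,\tilde v_1,\tilde v_2)$ be the decision induced by $B_\sigma x$. The point $\tilde w$ is $\rho E$-optimal for the original model objective, so $|\tilde w-U_zy^*|^2\le2\rho E$. The regularizer forces $\tilde v_2=\Omega_A(\tilde w)$. By $6$-smoothness, the true cost of this decision is at most $-\Delta+7\rho E$. Hence $\mathrm{OPT}\le7\rho E$.

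A learner with ratio $\alpha$ would have expected cost at most $-\Delta+(1+7\alpha)\rho E+\epsilon$. This is at most $-\Delta/2$ for small constants $\rho$ and $\epsilon$. Under $\mathcal D_0$, every feasible policy has nonnegative expected cost. Costs on $S$ are $O(\sqrt N)$, so the test of Appendix B.3 again contradicts Assumption 2. ∎
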